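# Sampled Softmax with Gaussian Multi-Index: Methods, Exact Trade-offs and Limits of K-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The MIDX sampler draws negatives for sampled softmax from an inverted multi-index. Its cost is governed by the number $L$ of index cells and the number $M$ of negatives. Existing guarantees rest on the quantization error, which hardly decreases with $L$ in high dimension, and leave open how many negatives a cell can replace. We determine the worst-case trade-off. For $N$ classes with embeddings in the unit ball and queries of norm at most $\beta$, with $\ln N$ and $\ln L$ proportional to $\beta$, the gradient bias has a sharp threshold at

$$\ln M=(1+o(1))\max_{0\le\sigma\le\min\{1,\,(\ln N)/\beta\}}\left(\beta\sigma-\sigma^2\ln L\right).$$

A multi-index built from random Gaussian codebooks attains this value in every dimension. No learned partition or codebook improves on it, even in dimension $O(\ln N)$. Codewords of bounded norm, including all K-Means codewords, are strictly worse. For example, when $\beta=\ln N$, the best value of $L+M$ is $N^{1/2+o(1)}$, while K-Means codewords need $N^{1-o(1)}$. We also find the exact threshold when cells may be weighted by an arbitrary function of the query.

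## 1 Introduction

Sampled softmax replaces a sum over all classes by a self-normalized importance sample (Bengio and Senécal, 2008). The number of negatives it needs depends on how closely the proposal follows the softmax. The MIDX sampler of Chen et al. (2025) builds a proposal by quantizing the class embeddings with two codebooks of $K$ codewords. It draws one of $L=K^2$ cells according to the quantized logits and the cell sizes, and then draws a class uniformly from that cell. Sampling takes time $O(KD+K^2+M)$ in dimension $D$.

Chen et al. control the bias through the largest residual logit, and relate this to a distortion of order $K^{-2/D}$. In their language models $K=32$ and $D=200$, so $K^{-2/D}\approx0.97$. This estimate cannot tell us how to divide a budget between $K^2$ and $M$. They also find that codewords trained on a divergence outperform K-Means codewords, which suggests that distortion is the wrong criterion.

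We therefore ask: **with the best possible codebooks and no assumption on the dimension, how many negatives does an index with $L$ cells need?**

When $N\ge e^\beta$, the answer has two regimes. Up to $L=e^{\beta/2}$, cells replace negatives one for one, in the sense that $LM\approx e^\beta$. Beyond that point, $\ln L\cdot\ln M\approx\beta^2/4$. The optimal codewords are long random vectors that reconstruct the embeddings very poorly, but their error is small along any one fixed query.

The contributions are the following.

- We construct a Gaussian multi-index and prove non-asymptotic, dimension-free bounds on its KL-divergence, Rényi divergence and gradient bias.
- We prove a matching lower bound for all partitions and codewords. We also determine the threshold for arbitrary cell weights.
- We show that K-Means codewords give no worst-case improvement in the exponent of $M$ until $L$ reaches $\min\{N,e^\beta\}$.
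- We derive the optimal budget split, separate product from additive codebooks, and show what is lost when queries may depend on the codebooks.

## 2 Related Work

### 2.1 Efficient Softmax

Kernel samplers approximate the exponential by quadratic or random Fourier features (Blanc and Rendle, 2018; Rawat et al., 2019). The closest work to ours is Chen et al. (2025). Their Theorems 5 and 9 bound the KL-divergence and the logarithm of the second moment of the weights by twice the largest residual logit. In high dimension this can remain of order $\beta$.

Bendada and Salha-Galvan (2026) correct cluster probabilities for size and dispersion. They compute limiting sampling ratios for a fixed mixture of clusters. Neither paper gives a dimension-free rate in $L$ or a lower bound over all indexes, and we know of no earlier work that does.

Hashing-based estimators use many tables to approximate partition functions (Charikar and Siminelakis, 2019; Charikar et al., 2020). Zharkov et al. (2026) count retrieved keys given exact search oracles. These methods do not sample from a single partition. Our lower bounds do not apply to them, and we make no claim about the best running time of unrestricted data structures.

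### 2.2 Quantization and Inner Product Search

The inverted multi-index is due to Babenko and Lempitsky (2014). Several ingredients of our construction are known.

- Gaussian codebooks give unbiased compression (Gandikota et al., 2021; Zhu et al., 2023), and random spherical codes have nearly Gaussian errors (Kipnis and Reeves, 2021). Lemma 2 is a simple statement of this kind.
- Assignment by the largest random projection is familiar from angular hashing (Andoni et al., 2015). The lift to a sphere appears in Bachrach et al. (2014).
- Iscen et al. (2018) represent groups of vectors by sums and other non-centroid vectors.

Boedihardjo et al. (2021) and Jain et al. (2022) obtain dimension-free guarantees for the covariance lost by partitioning. Such second-moment bounds do not control the exponentially rare classes that carry the softmax in our regime.

Our lower bound adapts the entropy proof of Shearer's inequality (Chung et al., 1986) to a random code, in the manner of list recovery. That the size of the weights determines the sample size is the theme of Chatterjee and Diaconis (2018).

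## 3 Preliminaries

Let $q_1,\dots,q_N\in\mathbb R^D$ satisfy $\|q_i\|\le1$, and let $\|z\|\le\beta$. Write $o_i=z^\top q_i$, $Z=\sum_ie^{o_i}$ and $P_i=P(i|z)=e^{o_i}/Z$.

### 3.1 Sampled Softmax

Let $Q_i=Q(i|z)>0$ be a proposal, with weights $w_i=P_i/Q_i$. Draw $M$ independent classes from $Q$, and let $p'_i$ be the share of their total weight that falls on class $i$. The estimator of $\sum_iP_i\nabla o_i$ is $\sum_ip'_i\nabla o_i$. As in the gradient analysis of Chen et al., every term is a draw from $Q$. Define the **bias**

$$b_M(z)=\tfrac12\|\mathbb E p'-P\|_1 .$$

The gradient bias with respect to the logits is exactly $2b_M$ in $\ell_1$. For parameters with $\|\nabla o_i\|\le U$, it is at most $2Ub_M$. We use the following elementary estimate.

**Lemma 1.** $\displaystyle\sum_iP_i\Big(1-\frac M{w_i}\Big)_+\le b_M\le\sum_iP_i\frac{w_i}{w_i+M}$.

*Proof.* By symmetry, $\mathbb Ep'_i=MP_i\,\mathbb E[1/(w_i+S)]$, where $S\ge0$ is a sum of $M-1$ independent weights and $\mathbb ES=M-1$. Jensen's inequality and $S\ge0$ give

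$$\frac{MP_i}{w_i+M-1}\le\mathbb Ep'_i\le\frac{MP_i}{w_i}.$$

Insert these in $b_M=\sum_i(P_i-\mathbb Ep'_i)_+$ and use $\frac{w-1}{w+M-1}\le\frac w{w+M}$. ∎

### 3.2 Index-Based Proposals

An index assigns each class $i$ to a cell $\kappa(i)\in[L]$. Let $\Omega_k$ be the set of classes in cell $k$. We consider three nested families.

- A **cell proposal** is constant on each cell. It may depend on $z$ in any way.
- A **codeword proposal** has $Q(i|z)\propto\exp(z^\top c_{\kappa(i)})$ for arbitrary vectors $c_k$.
- A **short-codeword proposal** also satisfies $\|c_k\|\le\Gamma$. The bound $1\le\Gamma\le\beta^{O(1)}$ is prescribed and does not depend on $D$.

A MIDX proposal with $B$ codebooks is a codeword proposal with $L=K^B$ (Chen et al., Theorem 2). With K-Means it is short, because each codeword is a mean of subvectors or residuals. One may take $\Gamma=\sqrt B$ for product quantization and $\Gamma=2^B-1$ for residual quantization.

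Fix $\delta\in(0,1)$. For each family, let $M^*$ be the least $M$ with this property: for every dimension, every set of $N$ embeddings and every query distribution, some proposal in the family has $\mathbb E_z b_M(z)\le\delta$. The index may be learned from both the embeddings and the query distribution.

All limits are taken as $\beta\to\infty$, with

$$\frac{\ln N}\beta\to\nu,\qquad\frac{\ln L}\beta\to\rho,\qquad0<\rho<\nu,\qquad\lambda=\min\{1,\nu\}.$$

## 4 Sampling with Gaussian Multi-Index

### 4.1 Gaussian Codebooks

For $K\ge2$, let $a_K$ be the expected maximum of $K$ independent standard normals. It satisfies $a_K^2=(2+o(1))\ln K$. Lift each embedding to the unit vector $\bar q_i=(q_i,\sqrt{1-\|q_i\|^2})$.

For each $l\in[B]$, draw independent vectors $g^l_1,\dots,g^l_K\sim\mathcal N(0,I_{D+1})$. Assign class $i$ to the index $k_l(i)$ that maximizes $\bar q_i^\top g^l_k$. Let $\hat q_i$ be the first $D$ coordinates of

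$$\frac1{Ba_K}\sum_{l=1}^Bg^l_{k_l(i)} .$$

**Lemma 2.** Fix $z$, and put $\xi_i=z^\top(\hat q_i-q_i)$ and $V=\beta^2/(Ba_K^2)$. Then $\mathbb E\xi_i=0$ and $\mathbb Ee^{t\xi_i}\le e^{t^2V/2}$ for all real $t$.

*Proof.* The components of the Gaussian vectors along $\bar q_i$ are independent of their orthogonal components. So the selected vector of one codebook is $Y\bar q_i+g^\perp$. Here $Y$ is a maximum of $K$ standard normals, and $g^\perp$ is an independent standard Gaussian vector in $\bar q_i^\perp$. This codebook contributes

$$\frac{(Y-a_K)o_i+(z,0)^\top g^\perp}{Ba_K}$$

to $\xi_i$, and this has mean zero.

The maximum is a 1-Lipschitz function of a standard Gaussian vector, so $\mathbb Ee^{t(Y-a_K)}\le e^{t^2/2}$ (Boucheron et al., 2013, Theorem 5.5). The term $(z,0)^\top g^\perp$ is Gaussian with variance $\|z\|^2-o_i^2$. Each contribution therefore has moment generating function at most $\exp(t^2\beta^2/(2B^2a_K^2))$. Multiply over the $B$ codebooks. ∎

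### 4.2 Anchor Codebook

When $L$ is small, the Gaussian scores are too noisy to use at full strength. We shrink them toward a small deterministic codebook.

**Lemma 3.** Let $J=\lceil\beta/\ln2\rceil+1$ and $\Lambda=\min\{\ln N,\ \beta+\ln(2J)\}$. There are anchors $m_1,\dots,m_N$ in the unit ball, taking at most $J$ distinct values, such that the proposal $Q^0_i\propto e^{z^\top m_i}$ satisfies $P_i/Q^0_i\le e^\Lambda$ for all $i$ and all $\|z\|\le\beta$.

*Proof.* If $\Lambda=\ln N$, take $m_i=0$. Otherwise proceed in rounds.

Suppose $n\ge1$ classes remain. Consider the convex combinations of their embeddings with all coefficients at most $2/n$, and let $m$ be the combination of least norm. Every such combination $y$ satisfies $y^\top m\ge\|m\|^2$. Hence fewer than $n/2$ of the remaining classes have $q_i^\top m<\|m\|^2$, since otherwise their mean would violate this inequality.

Give anchor $m$ to the other remaining classes and remove them. They satisfy $\|q_i-m\|^2\le1-\|m\|^2\le1$. Convexity gives $ne^{z^\top m}\le2Z$, so they contribute at most $2Z$ to $Z_0=\sum_ie^{z^\top m_i}$.

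After $J-1$ rounds, at most $Ne^{-\beta}\le Z$ classes remain. Give them anchor $0$. Then $Z_0\le2JZ$, and

$$P_i/Q_i^0=e^{z^\top(q_i-m_i)}Z_0/Z\le2Je^\beta.\qquad∎$$

### 4.3 Gaussian MIDX Sampler

For $\gamma\in[0,1]$, define

$$Q(i|z)\propto\exp\!\big(z^\top[(1-\gamma)m_i+\gamma\hat q_i]\big).\tag{1}$$

This is an additive multi-index with at most $JK^B$ cells.

**Algorithm 1: Gaussian MIDX Sampler**

1. Draw the codebooks, compute the anchors, and group classes by $(m_i,k_1(i),\dots,k_B(i))$.
2. Given $z$, score the anchors and the codewords. Weight each cell by its size times the exponential in (1).
3. Repeat $M$ times: draw a cell according to these weights, then draw a uniform class from it.

**Time complexity analysis.** For $B=2$, steps 2 and 3 take $O((K+J)D+JK^2+M)$ time using alias tables. The Gaussian assignments take one pass of cost $O(NKD)$. The anchors require $O(\beta)$ convex quadratic programs, and are unnecessary when $\gamma=1$ or $\Lambda=\ln N$.

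## 5 Theoretical Analysis

### 5.1 Divergence and Gradient Bias

In this subsection the query is fixed, and expectations are over the codebooks.

#### 5.1.1 Gaussian Codewords

**Theorem 1.** Put $\Delta=(1-\gamma)\Lambda+\gamma^2V/2$. The proposal (1) satisfies

$$\mathbb E\,\mathrm{KL}(P\|Q)\le\Delta,\qquad\mathbb E\ln\sum_iP_iw_i\le\Delta+\gamma^2V/2 .$$

For $u>0$, it has $\mathbb Eb_M\le3e^{-u}$ whenever $\ln M\ge\Delta+\sqrt{2Vu}+2u$.

*Proof.* Let $Z_Q$ be the normalizer in (1). Lemma 2 and Hölder's inequality give

$$\mathbb EZ_Q\le e^{\gamma^2V/2}\sum_ie^{(1-\gamma)z^\top m_i+\gamma o_i}\le e^{\gamma^2V/2}Z_0^{1-\gamma}Z^\gamma=:\bar Z .$$

Put $X=Z_Q/\bar Z$, so that $\mathbb EX\le1$. Substituting and using Lemma 3,

$$\ln w_i=(1-\gamma)\ln\frac{P_i}{Q_i^0}+\frac{\gamma^2V}2-\gamma\xi_i+\ln X\le\Delta-\gamma\xi_i+\ln X .$$

The first two claims follow from Lemma 2 and Jensen's inequality.

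For the third, draw $i\sim P$ independently of the codebooks. The events $\ln X>u$ and $-\xi_i>\sqrt{2Vu}$ each have probability at most $e^{-u}$. Outside them, $w_i/M\le e^{-u}$. Apply Lemma 1. ∎

With $\gamma=1$, the second-order Rényi divergence is at most $V\sim\beta^2/(2B\ln K)$ in expectation. This replaces the residual-logit bound of Chen et al. by one that decays with $K$ at a rate independent of $D$.

#### 5.1.2 Centroid Codewords

**Theorem 2.** Keep the $K^B$ cells of the Gaussian codebooks, but use each cell's mean embedding as its codeword. Then

$$\mathbb E\,[\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)]\le2V.$$

For $u>0$, we have $\mathbb Eb_M\le3e^{-u}$ whenever $\ln M\ge2V+2\sqrt{2Vu}+2u$.

*Proof.* Let $\bar\xi_i$ be the average of $\xi$ over the cell of $i$. Since $\hat q$ is constant on cells,

$$\ln w_i=\bar\xi_i-\xi_i+\ln(Z_Q/Z).$$

Jensen's inequality gives $Z_Q\le Z$. The quantity $P_ie^{\xi_i}=e^{z^\top\hat q_i}/Z$ is also constant on cells. Applying Jensen's inequality within each cell,

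$$\mathbb E\sum_iP_ie^{\xi_i+\bar\xi_i}\le\mathbb E\sum_iP_ie^{2\xi_i}\le e^{2V}.\tag{2}$$

The differences $\bar\xi_i-\xi_i$ sum to zero on each cell. So the sum of the two divergences is

$$\sum_i(P_i-Q_i)\ln w_i=\sum_iP_i(\bar\xi_i-\xi_i).$$

Its expectation is at most $2V$, by (2), Jensen's inequality and $\mathbb E\xi_i=0$.

Finally, draw $i\sim P$. Except with probability $2e^{-u}$, we have $\xi_i+\bar\xi_i\le2V+u$ and $-\xi_i\le\sqrt{2Vu}$. Apply Lemma 1 with $\ln w_i\le(\xi_i+\bar\xi_i)-2\xi_i$. ∎

### 5.2 Optimal Sample Size

Define

$$\Phi(\rho,\nu)=\max_{0\le\sigma\le\lambda}(\sigma-\rho\sigma^2)=\begin{cases}\lambda-\rho\lambda^2,&2\rho\lambda\le1,\\[2pt]1/(4\rho),&2\rho\lambda\ge1.\end{cases}$$

#### 5.2.1 Codeword and Cell Proposals

**Theorem 3.** For every $\delta\in(0,1)$,

$$\lim\frac{\ln M^*_{\rm codeword}}\beta=\Phi(\rho,\nu),\qquad\lim\frac{\ln M^*_{\rm cell}}\beta=\min\{\Phi(\rho,\nu),\ \nu-\rho\}.$$

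Algorithm 1 attains the first limit with any fixed number $B$ of Gaussian codebooks. Both lower bounds hold with $D=O(\ln N)$.

*Proof of the upper bounds.* Take $K=\lfloor(L/J)^{1/B}\rfloor$. Then $V/\beta\to1/(2\rho)$ and $\Lambda/\beta\to\lambda$. With $\gamma=\min\{1,2\rho\lambda\}$, we get $\Delta/\beta\to\Phi$. Apply Theorem 1 with $3e^{-u}=\delta$, and average over the query distribution. Some realization of the codebooks has average bias at most $\delta$.

For cell proposals there is a second option. Use cells of size at most $\lceil N/L\rceil$, and give each cell its exact softmax mass. Then $w_i\le\lceil N/L\rceil$, and Lemma 1 gives the exponent $\nu-\rho$. ∎

The lower bounds are proved in Appendix B. The limits do not depend on $\delta$, so the worst-case bias changes from nearly one to nearly zero at the threshold.

The two families differ when cells are small. For instance, at $\nu=1$ and $L=N^{0.99}$, exact cell masses need $N^{0.01+o(1)}$ negatives. Every choice of codewords needs more than $N^{1/4}$ in the worst case.

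#### 5.2.2 Short-Codeword Proposals

**Theorem 4.** For every $\delta\in(0,1)$,

$$\limsup\frac{\ln M^*_{\rm short}}\beta\le\min\{\lambda,1/\rho\}.$$

For every positive integer $s$ with $\lfloor\rho\sqrt s\rfloor<(1-\delta)s$,

$$\liminf\frac{\ln M^*_{\rm short}}\beta\ge\min\{\nu,s^{-1/2}\}.$$

This lower bound holds with $D=O(\Gamma^4\ln N)$. In particular, **the limit equals $\lambda$ whenever $\rho<1$.**

The upper bound follows from Lemmas 1 and 3 and from Theorem 2, since anchors and centroids have norm at most one. The lower bound is proved in Appendix B.4. The last assertion is the case $s=1$.

Thus, for $\rho<\lambda$, exponentially many K-Means cells give no better exponent than the $O(\beta)$ anchors alone. For $\rho\ge1$, we can take $s=\lfloor\rho^2\rfloor+1$ when $\delta<1/s$. The exponent is then between $2\sqrt2$ and $4$ times the optimum $1/(4\rho)$. We do not determine it exactly in this range.

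| Proposal | Range | Exponent of $M^*$ |
|---|---|---|
| Arbitrary cell weights | $\rho<\nu$ | $\min\{\Phi,\nu-\rho\}$ |
| Arbitrary codewords, or Gaussian MIDX | $\rho<\nu$ | $\Phi$ |
| Short codewords | $\rho<\lambda$ | $\lambda$ |
| Short codewords, small $\delta$ | $1\le\rho<\nu$ | between $(\lfloor\rho^2\rfloor+1)^{-1/2}$ and $1/\rho$ |

*Table 1: Worst-case sample size of different proposals.*

## 6 Applications to Index Design

### 6.1 Effect of the Number of Cells

**Corollary 1.** The least value of $L+M^*$ for codeword proposals is

$$\exp\!\Big(\Big[\frac\lambda{1+\lambda^2}+o(1)\Big]\beta\Big).$$

For short codewords it is $\min\{N,e^\beta\}^{1+o(1)}$.

*Proof.* The function $\Phi$ decreases in $\rho$, and $\rho=\Phi(\rho,\nu)$ at $\rho=\lambda/(1+\lambda^2)$. For short codewords, either $\rho\ge\lambda$ or Theorem 4 gives $M^*$ the exponent $\lambda$. The anchors attain this value. Subexponential $L$ is covered by the monotonicity of $M^*$ in $L$. ∎

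For $N\ge e^\beta$, the best two-codebook index has $K\approx e^{\beta/4}$ and $M\approx e^{\beta/2}$. For $N\le e^\beta$, the optimal cost is $N^{1/(1+\nu^2)+o(1)}$.

### 6.2 Effect of the Quantizer

**Corollary 2.** Product quantization with $B$ prescribed coordinate blocks and $K^B=L$ has worst-case exponent at least $\Phi(\rho/B,\nu)$, for any codewords. This is strictly larger than $\Phi(\rho,\nu)$ when $B\ge2$.

*Proof.* Place the hard instance for $K$ cells inside the first block. The other blocks do not affect the scores, so the proposal is a codeword proposal with $K$ cells. Apply Theorem 3. ∎

Additive codebooks, in contrast, attain the same exponent as an unrestricted table of $K^B$ codewords.

### 6.3 Effect of Index-Dependent Queries

Theorem 1 assumes that the query is independent of the Gaussian codebooks. Some such restriction is necessary.

**Corollary 3.** Let $\rho<\lambda$ and $\delta<1/8$. If a codeword proposal must satisfy $b_M(z)\le\delta$ for all $\|z\|\le\beta$ simultaneously, the optimal exponent is $\lambda$.

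*Proof.* The anchors attain $\lambda$. For the converse, suppose that $M\le e^\beta$. Take a unit vector $y$ and the queries $z=\pm y/4$. For both queries, $P_i\ge e^{-1/2}/N$ for all $i$.

By Lemma 1, the classes with $w_i\ge2M$ have softmax mass at most $2\delta<1/4$. They therefore number fewer than $N/2$. Hence some class $i$ has $w_i<2M$, and so $Q_i\ge1/(4MN)$, for both queries. It follows that

$$|y^\top(c_{\kappa(j)}-c_{\kappa(i)})|\le4\ln(4MN)\quad\text{for all }j.$$

Since $y$ is arbitrary, the used codewords have diameter $O(\beta)$. Translating them does not change $Q$. Theorem 4 now applies with $\Gamma=O(\beta)$. ∎

## 7 Conclusion

We have determined how many negatives an inverted index can save in the worst case. Random additive codebooks attain the optimum in every dimension. K-Means codewords fall short because the optimum requires codewords whose length grows with the dimension.

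These results are worst-case statements, and we report no experiments. They do not preclude good performance of K-Means on clustered data. Two questions remain open: the exact short-codeword exponent for $\rho\ge1$, and how often codebooks must be redrawn when training makes the queries depend on them.

## Appendix A. Summary of Notations

| Notation | Description |
|---|---|
| $N,D,\beta$ | Number of classes, dimension, bound on the query norm |
| $B,K,L$ | Number of codebooks, codewords per codebook, cells |
| $M,\ b_M$ | Number of negatives, bias |
| $\nu,\rho,\lambda$ | Limits of $(\ln N)/\beta$ and $(\ln L)/\beta$, and $\min\{1,\nu\}$ |
| $V,\ \Lambda$ | Variance bound of Lemma 2, log-weight bound of Lemma 3 |
| $\Gamma$ | Norm bound for short codewords |

## Appendix B. Proof Details

In the hard instance, each class is a word, and a query selects the words that match a pattern at a few positions. A cell can give high probability to only a short list of patterns. We show that $L$ short lists cannot cover most words.

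### B.1 The Hard Instance

Fix integers $1\le r\le s$, and put $\sigma=\sqrt{r/s}$ and $C=\binom sr$. Fix $0<\tau<\min\{\sigma,\nu\}$, and set

$$n=\lceil e^{\tau\beta/r}\rceil,\qquad h=\beta/\sqrt{rs}=\sigma\beta/r.$$

Let $0<\varepsilon\le(1-\tau/\sigma)/2$, with $1/\varepsilon\le\beta^{O(1)}$. Choose unit vectors $f_1,\dots,f_n$ whose pairwise inner products are at most $\varepsilon$ in absolute value. Normalized random sign vectors achieve this in dimension $O(\varepsilon^{-2}\ln n)$, by Hoeffding's inequality.

Draw independent uniform words $x_1,\dots,x_N\in[n]^s$, and define

$$q_i=s^{-1/2}(f_{x_{i1}},\dots,f_{x_{is}}).$$

Thus $D=O(\beta/\varepsilon^2)$.

For an $r$-subset $T\subseteq[s]$ and a pattern $y\in[n]^T$, let $z_{T,y}$ have block $\beta r^{-1/2}f_{y_t}$ at each $t\in T$, and zero blocks elsewhere. Queries are uniform on the set $\mathcal Z$ of these $Cn^r$ vectors. Note that $\mathcal Z$ does not depend on the words. For $z=z_{T,y}$, let $A_z=\{i:x_{i,T}=y\}$.

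**Lemma 4.** With probability $1-o(1)$, we have $P(i|z)=(1+o(1))n^r/N$ uniformly over $z\in\mathcal Z$ and $i\in A_z$.

*Proof.* The ratio $N/n^r$ is exponentially large. By Chernoff's bound and a union bound, with probability $1-o(1)$, every pattern on $j\le r$ positions is matched by $(1+o(1))N/n^j$ words.

Classes in $A_z$ have logit $rh$. A class with $j$ mismatches on $T$ has logit at most $rh-j(1-\varepsilon)h$. So the mass outside $A_z$, divided by the mass of $A_z$, is at most

$$(1+o(1))\sum_{j=1}^r\binom rj\big(ne^{-(1-\varepsilon)h}\big)^j.$$

This is $o(1)$ because $\tau<(1-\varepsilon)\sigma$. ∎

### B.2 Lists of Queries

Fix $a>0$ and suppose $M\le e^{a\beta}$. Consider any cell proposal. By splitting cells, we may assume it has exactly $L$ nonempty cells. Define

$$\theta=\frac{n^r}{N\beta e^{a\beta}},\qquad H_k=\{z\in\mathcal Z:\ Q(i|z)\ge\theta\ \text{ for } i\in\Omega_k\}.$$

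For a list $H\subseteq\mathcal Z$ and a word $x$, let $\varphi_H(x)$ be the fraction of $r$-subsets $T$ with $z_{T,x_T}\in H$.

**Lemma 5.** On the event of Lemma 4, uniformly over all cell proposals,

$$\mathbb E_zb_M(z)\ge1-\frac1N\sum_i\varphi_{H_{\kappa(i)}}(x_i)-o(1).$$

*Proof.* If $i\in A_z$ and $z\notin H_{\kappa(i)}$, then $w_i\ge(1-o(1))\beta M$. The pairs $(z,i)$ with $i\in A_z$ correspond one-to-one to the pairs $(i,T)$. Each has probability $(1+o(1))/(CN)$ when $z$ is uniform and $i\sim P(\cdot|z)$. Apply the lower bound in Lemma 1. ∎

The next lemma shows that a short list covers few of the possible words.

**Lemma 6.** Let $0<\eta<1$, $\ell\ge1$ and $|H|\le\ell$. The set $G(H)=\{x:\varphi_H(x)\ge\eta\}$ satisfies

$$\frac{|G(H)|}{n^s}\le2^C\left(\frac{\ell}{n^{\,r-\sqrt{r/\eta}}}\right)^{s/r}.$$

*Proof.* Split $G(H)$ according to the family $F=\{T:z_{T,x_T}\in H\}$. There are at most $2^C$ parts, and each has $|F|\ge\eta C$. Let $X$ be uniform on a nonempty part $G_F$. With $\mathrm{Ent}$ denoting Shannon entropy, put

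$$d_t=\ln n-\mathrm{Ent}(X_t\mid X_1,\dots,X_{t-1})\in[0,\ln n].$$

The chain rule gives $\sum_td_t=\ln(n^s/|G_F|)$.

For $T\in F$, the vector $X_T$ takes at most $\ell$ values. Since conditioning reduces entropy,

$$\ln\ell\ge\mathrm{Ent}(X_T)\ge r\ln n-\sum_{t\in T}d_t.$$

For a uniform $r$-subset $T$ of $[s]$, the last sum has mean $\frac rs\sum_td_t$ and variance at most $r(\ln n)^2/4$. By Chebyshev's inequality, at most an $\eta/4$ fraction of the subsets exceed this mean by more than $\sqrt{r/\eta}\,\ln n$. Some $T\in F$ does not. For that $T$,

$$\frac rs\ln\frac{n^s}{|G_F|}\ge\big(r-\sqrt{r/\eta}\big)\ln n-\ln\ell.$$

Sum the resulting bound over the parts. ∎

The index is chosen after the words are drawn, so we must also rule out overfitting.

**Lemma 7.** Let $\mathcal H$ be either of the following collections of tuples $(H_1,\dots,H_L)$:

1. all tuples that can arise from codeword proposals;
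2. all tuples with every $|H_k|\le\beta^2e^{a\beta}$, provided that $\rho+a<\nu$.

Suppose each tuple determines a set $G\subseteq[n]^s$ by a rule that does not depend on the words. With probability $1-o(1)$, every one of these sets contains at most $(|G|/n^s+o(1))N$ of the words.

*Proof.* By Hoeffding's inequality and a union bound, it suffices to contain $\mathcal H$ in a deterministic collection whose size has logarithm $o(N)$.

In case 2, this logarithm is at most $L\beta^2e^{a\beta}\ln(|\mathcal Z|+1)=o(N)$.

In case 1, we have $H_k=\{z:z^\top c_k\ge t_z\}$, where $t_z=\ln(\theta Z_Q(z))$ and $Z_Q(z)$ is the normalizer of the proposal. Regard the $c_k$ and the $t_z$ as $LD+|\mathcal Z|$ free real variables. The tuple is determined by which of $L|\mathcal Z|$ fixed linear forms in these variables are nonnegative.

Homogeneous halfspaces in $\mathbb R^p$ have VC dimension $p$, so $m$ forms yield at most $(m+1)^p$ such patterns (Sauer, 1972). The logarithm of the count is therefore $O(\beta(LD+|\mathcal Z|))$. This is $o(N)$ because $\rho<\nu$, $\tau<\nu$ and $D\le\beta^{O(1)}$. ∎

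### B.3 Lower Bounds in Theorem 3

Let $0<a<\Phi(\rho,\nu)$. For cell proposals, assume also that $a<\nu-\rho$. Fix $0<\eta<1-\delta$.

Choose $0<\tau<\sigma<\lambda$ with $\sigma^2$ rational and $\tau-\rho\sigma^2>a$. Write $\sigma^2=r/s$, with $r$ large enough that

$$\big(1-(\eta r)^{-1/2}\big)\tau-a>\rho\sigma^2.\tag{3}$$

Use the instance of Appendix B.1 with constant $\varepsilon$, so that $D=O(\ln N)$.

For each query, the proposal probabilities sum to one. Hence

$$\sum_k|\Omega_k||H_k|\le|\mathcal Z|/\theta=CN\beta e^{a\beta}.$$

With $\ell=\beta^2e^{a\beta}$, at most $CN/\beta$ classes lie in cells with $|H_k|>\ell$.

Let $G$ be the union of the sets $G(H_k)$ over the remaining cells. Lemma 6 and (3) give

$$\frac{|G|}{n^s}\le\exp\!\left(\beta\left[\rho-\frac{(1-(\eta r)^{-1/2})\tau-a}{\sigma^2}+o(1)\right]\right)=o(1).$$

Apply Lemma 7, using case 1 for codeword proposals. For cell proposals use case 2, after replacing the long lists by empty ones.

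Fix words for which Lemmas 4 and 7 both hold. For every proposal in the family, only $o(N)$ words lie in $G$. So all but $o(N)$ classes have $\varphi_{H_{\kappa(i)}}(x_i)<\eta$. By Lemma 5, for large $\beta$,

$$\mathbb E_zb_M(z)\ge1-\eta-o(1)>\delta.$$

This holds for every $M\le e^{a\beta}$. Letting $a$ increase to the claimed exponent completes the proof. ∎

### B.4 Lower Bound in Theorem 4

Take $r=1$ and the given $s$. Choose $\tau<\min\{\nu,s^{-1/2}\}$ close enough to this minimum that

$$j:=\lfloor\rho/\tau\rfloor\le\lfloor\rho\sqrt s\rfloor.$$

This is possible: if the minimum is $\nu$, then $j=0$ for $\tau>\rho$, and otherwise we use the right-continuity of the floor.

Let $0<a<\tau$ and $\alpha=(\tau-a)/3$. Take $\varepsilon=\min\{(1-\tau/\sigma)/2,\ \alpha^2/(2\Gamma^2)\}$, so that $D=O(\Gamma^4\ln N)$.

The unit vectors $z/\beta$, for $z\in\mathcal Z$, have pairwise inner products at most $\varepsilon$ in absolute value. For $\|c\|\le\Gamma$, put

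$$S(c)=\{z\in\mathcal Z:|z^\top c|\ge\alpha\beta\}.$$

Sum the vectors $z/\beta$ over $S(c)$, each with the sign of $z^\top c$, and take the inner product with $c$. This gives

$$|S(c)|\,\alpha\le\Gamma\sqrt{|S(c)|+\varepsilon|S(c)|^2}.$$

Hence $|S(c)|\le m_0:=2\Gamma^2/\alpha^2$.

Call $z$ *exceptional* if $z\in S(c_{\kappa(i)})$ for more than half of the classes $i$. There are at most $2m_0$ exceptional queries. Every other query has $Z_Q(z)\ge\frac N2e^{-\alpha\beta}$. If in addition $z\notin S(c_k)$, then for $i\in\Omega_k$ and large $\beta$,

$$Q(i|z)\le\frac{2e^{2\alpha\beta}}N<\frac{e^{3\alpha\beta}}{N\beta}\le\theta.$$

Consequently every list satisfies $|H_k|\le3m_0=\beta^{O(1)}$.

Let $G$ be the set of words with $\varphi_{H_k}(x)>j/s$ for some $k$. Such a word matches one list in at least $j+1$ positions. Since $(j+1)\tau>\rho$,

$$|G|/n^s\le L\,2^s(3m_0/n)^{j+1}=o(1).$$

Fix words for which Lemma 4 and case 1 of Lemma 7 hold. Only $o(N)$ of them lie in $G$. Lemma 5 then gives, for every short-codeword proposal and all large $\beta$,

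$$\mathbb E_zb_M(z)\ge1-j/s-o(1)>\delta.$$

Let $a$ and $\tau$ increase to $\min\{\nu,s^{-1/2}\}$. ∎
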